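# A PARITY CRITERION FOR COMPETITIVE EQUILIBRIA IN DECENTRALIZED MARKET PROBLEMS WITH INTEGRALITIES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Linear equilibrium prices exist when totally unimodular participants enter a single market clearing constraint with one variable each, but may fail to exist with two such constraints. We identify the obstruction for any number of constraints and for participants who trade bounded integral quantities. If the participants are integrally convex, which is automatic for binary trades, an equilibrium exists for every feasible integral demand unless some closed trail through the market contains an odd number of complementarities. No weaker condition on the pattern of substitutes and complements suffices, and a given pattern can be tested in polynomial time. We then characterize the classes of technologies that have equilibria under all linear cost changes, all permitted couplings, and all integral demands that the LP-relaxation can meet. For bilateral trading networks there are exactly four maximal such classes. Finally, we give the corresponding characterization for bilateral contracts with finitely many separately priced terms.

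*Key words and phrases.* Competitive equilibrium, Linear prices, Integral polytopes, Trading networks, Discrete convexity.

## 1. INTRODUCTION

If the participants of a market solve convex problems, linear prices support a competitive equilibrium (Arrow and Debreu 1954). Startup decisions and indivisible lots, which are common in power markets, destroy this guarantee (O'Neill et al. 2005). An equilibrium then exists precisely if the convexified central planner's problem has no integrality gap (Bikhchandani and Mamer 1997; Harks 2019; Hümbs, Martin, and Schewe 2022). This criterion tests one instance at a time and does not say which markets are safe by design.

Hümbs, Martin, and Schewe (2022) give a structural answer for one market clearing constraint: totally unimodular participants who enter it with one variable each always have an equilibrium if the demand is feasible. They also exhibit small matrices in which a second variable or a second constraint destroys total unimodularity. This raises the question of which couplings are harmless for which participants.

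Several partial answers are known. Equilibria exist for substitutes (Kelso and Crawford 1982; Hatfield et al. 2013), for two groups of substitutes that complement each other (Sun and Yang 2006), for complementary contracts (Rostek and Yoder 2020), and in supply networks without undirected cycles (Walsh and Wellman 2003). For one seller and one buyer, existence amounts to discrete Fenchel duality. This holds if both are M♮-convex, which extends the intersection theorem of Edmonds (1970), and if both are L♮-convex (Murota 2003). It also holds if one is integrally convex and the other is separable convex (Murota and Tamura 2022).

The closest exact results are the unimodularity theorem (Danilov, Koshevoy, and Murota 2001; Baldwin and Klemperer 2019) and its counterpart in terms of substitutes and complements between bundles (Jagadeesan and Teytelboym 2024). There, arbitrarily many participants may meet in the same goods. Who trades with whom plays no role, so these results explain neither the acyclic case nor the case of bilateral complements.

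In this article, we take the coupling into account. For bounded integral trades we prove the following.

- Integrally convex participants have an equilibrium for every feasible demand if no closed trail contains an odd number of complementarities. As a condition on the pattern of substitutes and complements, this is also necessary (Theorem 1).
- Under any pairwise rule on what may be coupled, a class of technologies guarantees equilibria if and only if its members are integrally convex and cannot be arranged in an odd ring (Theorem 2).
- In bilateral trading networks, exactly four maximal classes guarantee equilibria (Theorem 3). Hatfield et al. (2013) showed that full substitutability is a maximal domain. In our setting there are three others and no more.
- For bilateral contracts whose terms are priced as packages, rings are again the only obstruction (Theorem 4).

Parity conditions on cycles are classical for matrices (Commoner 1973). The new point is that such a condition suffices when the blocks are arbitrary $0/1$ polytopes.

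## 2. EXISTENCE OF LINEAR PRICES

This section is devoted to Theorem 1. Let $\mathcal N$ be a finite set of participants. Participant $n$ has a finite set $I_n$ of *ports* and chooses a net output $p_n\in\mathbb Z^{I_n}$, where negative entries are purchases. Its *technology* is a cost function
$$f_n:\mathbb Z^{I_n}\to\mathbb R\cup\{\infty\}$$
that is finite on a nonempty finite set. Typically, $f_n(p_n)$ is the optimal value of a mixed-integer problem in auxiliary variables, on which we impose no structure.

The *goods* $t=1,\dots,T$ are given by pairwise disjoint nonempty sets $J_t$ of ports. The market clearing constraints are
$$\sum_{i\in J_t}p_i=d_t\qquad\text{for } t=1,\dots,T, \tag{1}$$
with $d\in\mathbb Z^T$. A port that belongs to no good is *open*. It trades at a fixed outside price, which is included in $f_n$.

For a technology $f$ and a vector $q$ of port prices, the *supply set* is the set of maximizers of $q^\top p-f(p)$. Perturbing $q$ shows that the points of a supply set on a face of its convex hull again form a supply set. For $\pi\in\mathbb R^T$, let $X_n(\pi)$ be the supply set of $f_n$ when the ports in $J_t$ have price $\pi_t$ and open ports have price zero.

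**Definition 1** (Competitive equilibrium). *A competitive equilibrium is a pair $(\pi,p)$ such that $p$ satisfies (1) and $p_n\in X_n(\pi)$ for all $n$. A relaxed equilibrium is defined in the same way with $\operatorname{conv}X_n(\pi)$ in place of $X_n(\pi)$.*

With $\bar f_n$ denoting the convex envelope of $f_n$, consider
$$\min\Big\{\sum_{n\in\mathcal N}\bar f_n(p_n)\;:\;p\text{ is real and satisfies (1)}\Big\}. \tag{2}$$
If the participants are given in complete linear description, this is the LP-relaxation of the central planner's problem. We call the market *admissible* if (2) is feasible. This holds in particular if the participants can meet the demand.

A *unit box* is a set $Q=\{y: a\le y\le b\}$ with integral $a,b$ and $0\le b-a\le 1$. An *edge vector* of a polytope is the difference of the endpoints of an edge.

**Definition 2** (Integral convexity). *A technology is integrally convex if $(\operatorname{conv}X)\cap Q=\operatorname{conv}(X\cap Q)$ for every supply set $X$ and every unit box $Q$.*

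For finite domains this is the notion of Favati and Tardella (1990), see Murota (2003, Section 3.4). Every technology with binary trades is integrally convex, whatever its internal constraints.

**Definition 3** (Substitutes and complements). *A switch of a technology is an edge vector $v$ of $\operatorname{conv}(X\cap Q)$ for some supply set $X$ and unit box $Q$. A pair of distinct ports $i,j$ carries the label "substitutes" if $v_iv_j=-1$ for some switch. It carries the label "complements" if $v_iv_j=1$ for some switch.*

A pair may carry both labels or neither. Since we count net outputs, buying more of an input while selling more of an output is a substitution.

**Definition 4** (Trail). *A trail from $i_1$ to $j_k$ is a sequence $(i_1,j_1,\dots,i_k,j_k)$ of distinct ports, with $k\ge1$, such that*

- *each pair $i_r,j_r$ belongs to one participant and is taken with one of its labels, and*
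- *$j_r$ and $i_{r+1}$ belong to the same good for $r<k$.*

*The trail is closed if $j_k$ and $i_1$ belong to the same good. It is odd if it takes the label "complements" an odd number of times.*

A trail may visit a participant more than once.

**Theorem 1.**

*(a) Suppose that all participants are integrally convex and that there is no odd closed trail. If the market is admissible, it has a competitive equilibrium. If all finite costs are integers, the prices can be chosen integral.*

*(b) Fix the ports, their owners, the goods, and a set of permitted labels for each pair of ports with the same owner. If the permitted labels allow an odd closed trail, then there are technologies with binary trades that use only permitted labels, and a demand that they can meet, for which no competitive equilibrium exists.*

For bounded domains, part (a) gives a common reason for the partial answers listed in the introduction. For substitutes, no label "complements" occurs. In the model of Sun and Yang, a closed trail changes groups an even number of times. Between an L♮-convex seller and an L♮-convex buyer, a closed trail consists of an even number of pairs, all of them complements. In an acyclic network, or against a single separable partner, there is no closed trail.

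We need two lemmas. The first is the known duality criterion, which we include in the form used below.

**Lemma 1.** *An admissible market has a relaxed equilibrium. Let $(\pi,z)$ be any relaxed equilibrium. An integral plan $p$ satisfying (1) has $p_n\in X_n(\pi)$ for all $n$ if and only if its cost equals the value of (2). In particular, if there is a competitive equilibrium, there is one with prices $\pi$.*

*Proof.* Write (2) as a linear program over convex combinations of plans. Its optimal primal and dual solutions give a relaxed equilibrium. The cost of any plan, or convex combination of plans, that satisfies (1) equals $\pi^\top d$ minus the total profit at $\pi$. Hence it is at least $\pi^\top d$ minus the sum of the maximal profits, with equality exactly if only profit-maximizing plans are used. This bound is attained by $z$, so it is the value of (2). The last statement follows because a competitive equilibrium is itself a relaxed equilibrium. ∎

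The idea of the second lemma is to impose the clearing constraints one at a time, in the spirit of the elementary aggregations of Kobayashi, Murota, and Tanaka (2007). Inside a unit box, every new edge is a diagonal of a parallelogram. It therefore joins two old edges at the good just cleared, and this is how trails arise.

**Lemma 2.** *For each $n$, let $P_n\subseteq\mathbb R^{I_n}$ be an integral polytope contained in a unit box. Label the pairs of ports using the edge vectors of the $P_n$ as switches, and suppose that there is no odd closed trail. For a set $S$ of goods, let $P_S$ consist of the points of $\prod_nP_n$ that satisfy (1) for all $t\in S$. Then the following hold.*

*(a) All vertices of $P_S$ are integral.*

*(b) Let $w$ be an edge vector of $P_S$, and let $i\ne j$ be ports in $\operatorname{supp}w$ that belong to no good of $S$. Then there is a trail from $i$ to $j$ within $\operatorname{supp}w$ whose number $c$ of complements satisfies $(-1)^c=-w_iw_j$.*

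*Proof.* We use induction on $|S|$. For $S=\emptyset$, every edge of the product comes from one factor, and a trail with one pair suffices.

Assume both claims for $S$, and let $t\notin S$. Put $h(p)=\sum_{i\in J_t}p_i$ and $H=\{p:h(p)=d_t\}$. Every edge vector $w$ of $P_S$ has entries in $\{0,\pm1\}$. If two ports of $J_t$ had the same nonzero entry, (b) would give an odd closed trail. Therefore
$$h(w)\in\{0,\pm1\},\quad\text{and if } h(w)\neq0\text{, then $w$ has exactly one nonzero entry in } J_t. \tag{3}$$

Since $h$ is integral at the vertices of $P_S$, no edge has its endpoints strictly on opposite sides of $H$. Thus every vertex of $P_S\cap H$ is a vertex of $P_S$. This proves (a) for $S\cup\{t\}$.

For (b), let $[x,x+w]$ be an edge of $P_S\cap H$, and let $F$ be the smallest face of $P_S$ containing its midpoint. Then $H$ meets the relative interior of $F$ and $F\cap H=[x,x+w]$, so $\dim F\le2$. If $\dim F=1$, then $w$ is an edge vector of $P_S$ and we are done.

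Let $\dim F=2$. The projection of $F$ onto two suitable coordinates is injective, and it maps the vertices of $F$ to vertices of a unit square. As $x$ and $x+w$ are nonadjacent vertices of $F$, there are four vertices, and $F$ is a parallelogram. So $w=u+v$, where $x+u$ and $x+v$ are the neighbors of $x$ in $F$. Because $x$, $x+u$, $x+v$ and $x+u+v$ lie in one unit box, $u$ and $v$ have disjoint supports.

We have $h(u)+h(v)=0$ and $F\not\subseteq H$. By (3), the supports of $u$ and $v$ meet $J_t$ in single ports $a$ and $b$, respectively, and $u_av_b=-1$.

If $i$ and $j$ both lie in $\operatorname{supp}u$, or both in $\operatorname{supp}v$, the induction hypothesis gives the trail. Otherwise we may assume $i\in\operatorname{supp}u$ and $j\in\operatorname{supp}v$. Since $i,j\notin J_t$, we have $i\neq a$ and $j\ne b$. By induction there are trails from $i$ to $a$ within $\operatorname{supp}u$ and from $b$ to $j$ within $\operatorname{supp}v$. They share no port, so their concatenation is a trail, and
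$$(-1)^c=(-u_iu_a)(-v_bv_j)=-w_iw_j.\qquad∎$$

*Proof of Theorem 1.* (a) Let $(\pi,z)$ be a relaxed equilibrium. Choose unit boxes $Q_n\ni z_n$ and put $P_n=\operatorname{conv}(X_n(\pi)\cap Q_n)$. By integral convexity, $z_n\in P_n$. Hence the polytope of Lemma 2 with all goods cleared is nonempty, and it has an integral vertex $p$. An integral point of $P_n$ is a vertex of $Q_n$ and therefore of $P_n$. Thus $p_n\in X_n(\pi)$, and $(\pi,p)$ is a competitive equilibrium.

For integral costs we use induction on $T$, the case $T=0$ being trivial. Let $\varphi(s)$ be the value of (2) with $d_T$ replaced by $s\in\mathbb Z$. By what we just proved and Lemma 1, $\varphi(s)$ is the minimal cost of an integral plan, so it is an integer or $\infty$. It is also the restriction of a convex function. Hence there is an integer $\lambda$ such that $s=d_T$ minimizes $\varphi(s)-\lambda s$ over $\mathbb Z$.

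Now open the ports of $J_T$ at the outside price $\lambda$. The new market satisfies the hypotheses with $T-1$ goods, and $p$ is a cost-minimal integral plan for it. By induction it has integral equilibrium prices, and these support $p$ by Lemma 1. Appending $\lambda$ gives the required prices.

(b) Take a shortest odd closed trail, with $k$ pairs of which $c$ are complements. It passes through each good at most once, since otherwise it could be split at that good into two closed trails, one of them odd.

Fix all ports outside the trail at $0$, and let those on the trail take values in $\{0,1\}$. Charge a complement pair of the trail $1$ if its two values differ. Charge a substitute pair $1$ if they agree. The cost of a participant is the sum of the charges for its pairs. The two charged plans of a pair are never both optimal, because the two uncharged plans have the same sum. Hence only the chosen labels occur.

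Set $d_t=1$ for the goods on the trail and $d_t=0$ otherwise. This demand can be met. Zero prices and the value $1/2$ at all ports of the trail form a relaxed equilibrium of cost zero. An integral plan of cost zero would change its value at each substitute pair and at each good of the trail. These are $2k-c$ changes, an odd number, which is impossible around a closed trail. Lemma 1 completes the proof. ∎

We can now extend Theorem 3 of Hümbs, Martin, and Schewe (2022) to several coupling constraints. A *circuit* of a matrix is a nonzero kernel vector of minimal support. Reading substitutes and complements off circuits goes back, for flows, to Gale and Politof (1981).

**Corollary 1.** *Let each participant minimize a linear cost over the integral points of a nonempty polytope $\{(x_n,p_n)\ge0: A_n(x_n,p_n)=b_n\}$, where $A_n$ is totally unimodular and $b_n$ is integral. Label the pairs of ports by the signs of their entries in the circuits of $A_n$. If there is no odd closed trail and the market is admissible, a competitive equilibrium exists.*

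*Proof.* A supply set $X$ is the projection of the integral points of a face $F$ of the polytope. By total unimodularity, $F$ and $F\cap\{p_n\in Q\}$ are integral for every unit box $Q$. This gives integral convexity. Each edge of $\operatorname{conv}(X\cap Q)$ is parallel to the projection of an edge of $F\cap\{p_n\in Q\}$, and the latter edge is parallel to a circuit of $A_n$. Theorem 1 applies. ∎

With one port per participant there is no trail at all. The counterexamples $A_1$ and $A_2$ in Section 3 of that paper are odd closed trails with one and with two pairs.

**Proposition 1.** *Given the labels, one can decide in polynomial time whether an odd closed trail exists.*

*Proof.* For each port $i$, take two vertices $i^+,i^-$ and the edge $i^+i^-$. These edges form a perfect matching $M$. Add an edge $i^-j^-$ for any two ports of the same good. Add an edge $i^+j^+$ for each label of a pair, and color it red if the label is "complements".

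Closed trails correspond to $M$-alternating cycles. Hence an odd one exists if and only if some perfect matching has an odd number of red edges. This can be decided in deterministic polynomial time (El Maalouly, Steiner, and Wulf 2023, building on Lovász 1987). ∎

Note that a single market may have equilibria despite an odd closed trail. Three all-or-nothing producers of the bundles $(1,1,0)$, $(0,1,1)$ and $(1,1,1)$ form such a trail, although their matrix is totally unimodular. The next section shows that the criterion becomes exact for given technologies once they may be copied and coupled anew.

## 3. THE CLASSES OF DECENTRALIZED MARKET PROBLEMS FOR WHICH SOLUTIONS EXIST

A market designer often knows the technologies and what may be connected, but not the cost levels, the demand or the eventual network. We begin with an example.

**Example 1** (Heat and power). A cogeneration unit produces $(0,0)$ or $(1,1)$ lots of power and heat, so its ports are complements. A heat pump chooses $(0,0)$ or $(-1,1)$, so its ports are substitutes. If the two share both markets, they form an odd closed trail. If instead each cogeneration unit has its own heat market, shared only with participants that have a single port, then no closed trail contains its pair. Any number of both technologies can then share the power market.

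**Definition 5** (Catalogue). *A catalogue $\Gamma$ is a set of technologies with a symmetric compatibility relation on their ports. In a $\Gamma$-market, each participant is a copy of a technology with an arbitrary linear cost added, and any two ports of the same good are compatible. Open ports and goods with a single port are allowed. The catalogue guarantees equilibria if every admissible $\Gamma$-market has a competitive equilibrium.*

A *ring* is a cyclic sequence of labeled pairs $(i_r,j_r)$ of technologies in $\Gamma$, with repetitions allowed, such that $j_r$ is compatible with $i_{r+1}$ for all $r$. It is *odd* if it has an odd number of complements.

**Theorem 2.** *A catalogue guarantees equilibria if and only if all its technologies are integrally convex and it has no odd ring.*

For necessity, we use linear costs and fixed demands to confine a participant to a point or a line.

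**Lemma 3.** *Let $X$ be a supply set, $Q$ a unit box, and $z\in(\operatorname{conv}X)\cap Q$. Let $G$ be the smallest face of $(\operatorname{conv}X)\cap Q$ containing $z$, and let $Z$ be the set of ports at which $z$ is integral. There is a supply set $X'\subseteq X$ with $z\in\operatorname{conv}X'$ such that every $p\in X'$ with $p_Z=z_Z$ lies in the affine hull of $G$.*

*Proof.* Let $F$ be the smallest face of $\operatorname{conv}X$ containing $z$, and put $X'=X\cap F$. For $p$ as in the statement and small $\varepsilon>0$, both points $z\pm\varepsilon(p-z)$ lie in $F\cap Q$. Hence both lie in $G$. ∎

*Proof of Theorem 2.* Linear costs do not change the family of supply sets, and an odd closed trail in a $\Gamma$-market is an odd ring. So sufficiency follows from Theorem 1.

Suppose that a technology is not integrally convex. Then some polytope $(\operatorname{conv}X)\cap Q$ has a vertex $z\notin X$. Add a linear cost so that the set $X'$ of Lemma 3 is the supply set at zero prices. Make each $i\in Z$ a good with demand $z_i$, and leave the other ports open. Then $(0,z)$ is a relaxed equilibrium. By Lemmas 1 and 3, the plan of a competitive equilibrium would lie in $X'\cap\{z\}=\emptyset$.

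Now suppose that all technologies are integrally convex and that there is an odd ring. Let $v^r$ be a switch that gives the label of its $r$th pair, and let $z^r$ be the midpoint of the corresponding edge. For each $r$, take a new copy of the technology and apply the preceding construction to $z^r$. In addition, join $j_r$ and $i_{r+1}$ in a good with demand $z^r_{j_r}+z^{r+1}_{i_{r+1}}$. This demand is an integer, since both summands lie in $\frac12+\mathbb Z$.

The midpoints form a relaxed equilibrium at zero prices. By Lemmas 1 and 3, a competitive equilibrium would have plans $z^r+\lambda_rv^r$, and integrality forces $\lambda_r\neq0$. Market clearing gives
$$\lambda_rv^r_{j_r}+\lambda_{r+1}v^{r+1}_{i_{r+1}}=0\qquad\text{for all }r.$$
Going once around the ring yields $\lambda_1=\lambda_1\prod_r(-v^r_{i_r}v^r_{j_r})=-\lambda_1$, a contradiction. ∎

We apply this to *bilateral trading networks*. Here each port is an input or an output, and two ports are compatible exactly if one is an input and the other an output.

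**Theorem 3.** *A set of technologies guarantees equilibria in bilateral trading networks, in the sense of Definition 5, if and only if all its members are integrally convex, no input and output are complements, and one of the following holds throughout the set.*

- *(S) Substitution: no two inputs and no two outputs are complements.*
- *(C) Complementarity: no two inputs and no two outputs are substitutes.*
- *(D) Distribution: no switch changes two inputs.*
- *(A) Assembly: no switch changes two outputs.*

*These conditions define exactly four maximal classes.*

*Proof.* Integral convexity is necessary by Theorem 2. An input and an output that are complements form an odd ring with one pair, so this is excluded as well.

Let $L_{\rm in}$ and $L_{\rm out}$ be the sets of labels that occur on pairs of inputs and on pairs of outputs. If $L_{\rm in}$ or $L_{\rm out}$ is empty, we have (D) or (A). Suppose that neither is empty. A pair of inputs and a pair of outputs with different labels would form an odd ring. So $L_{\rm in}$ and $L_{\rm out}$ consist of the same single label, which gives (S) or (C).

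Conversely, a ring contains equally many inputs and outputs. It therefore contains the same number $m$ of input pairs and of output pairs, and its remaining pairs are substitutes. Under (S) it has no complements, and under (C) it has $2m$. Under (D) or (A) we have $m=0$. Thus no ring is odd.

Finally, consider four technologies with two ports and two binary plans each: two inputs or two outputs, which are either substitutes or complements. Each class contains exactly two of them, and no two classes contain the same two. So no class contains another. ∎

The first two classes are familiar. Write $y_i=p_i$ for outputs and $y_i=-p_i$ for inputs, so that $y$ is the vector of delivered quantities.

**Lemma 4.** *Class (S) consists of the technologies that are M♮-convex in $p$. Class (C) consists of those that are L♮-convex in $y$.*

*Proof.* We use the following facts (Murota 2003; Fujishige 2005). A function with finite domain is M♮-convex, or L♮-convex, if and only if all its supply sets are. A finite set is M♮-convex if and only if it consists of the integral points of an integral polytope with edges parallel to vectors $e_i$ or $e_i-e_j$. It is L♮-convex if and only if it contains $\lfloor z\rfloor$ and $\lceil z\rceil$ for every midpoint $z$ of two of its points. Both properties imply integral convexity and are preserved by intersection with integral boxes.

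Class (S) says that the technology is integrally convex and that all switches have the form $\pm e_i$ or $e_i-e_j$. Under integral convexity, a supply set contains all integral points of its convex hull, and each edge of this hull is parallel to a switch. The first claim follows.

Class (C) says that the technology is integrally convex and that, in the coordinates $y$, every switch is nonnegative or nonpositive. Assume this. Let $z$ be a midpoint of two points of a supply set $X$, and let $Q$ be the smallest unit box containing $z$. At a vertex of $\operatorname{conv}(X\cap Q)$ with maximal coordinate sum, all edges lead in nonpositive directions. So this vertex dominates the whole polytope, including $z$, and it equals $\lceil z\rceil$. Likewise $\lfloor z\rfloor\in X$.

Conversely, let $X$ be L♮-convex and let $z$ be the midpoint of an edge of $\operatorname{conv}(X\cap Q)$. Then $z$ is also the midpoint of $\lfloor z\rfloor,\lceil z\rceil\in X\cap Q$. So these two points are the endpoints of the edge. ∎

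Suppose that every technology is a pure seller or a pure buyer. In class (D), the buyers are then both M♮-convex and L♮-convex, and hence separable convex (Murota 2003, Chapter 8). The same holds for the sellers in class (A). The four classes thus reduce to the settings of the discrete Fenchel theorems named in the introduction. Theorem 3 shows that, in the sense of Definition 5, this list cannot be extended.

## 4. CONTRACTS WITH PACKAGE PRICES

A bilateral power contract often specifies a whole delivery schedule, which is priced as a package (cf. Bikhchandani and Ostroy 2002). The hours of such a contract cannot be coupled separately, so Theorem 2 does not apply. We show that rings still decide existence if signs are replaced by permutations.

Each port $i$ now has a finite set $D_i$ of *terms*. A technology is a function $f:\prod_iD_i\to\mathbb R\cup\{\infty\}$ that is finite somewhere, and compatible ports have the same terms. A *contract network* consists of copies of technologies, with arbitrary costs added to single terms of single ports, and of a set $E$ of *links*. Links are disjoint pairs of compatible ports. The two ends of a link must choose the same term, and each term of each link has its own price.

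We represent terms by unit vectors, so that a link with ends $a,b$ is the equation $x_a=x_b$. After negating one end of each link, this is a market as in Section 2 with zero demand. Thus admissibility, supply sets and Lemma 1 carry over.

**Definition 6** (Twisted ring). *A transmission from a port $i$ to another port $j$ of the same technology is a bijection between subsets of $D_i$ and $D_j$ whose graph is $\{(x_i,x_j):x\in X\}$ for some supply set $X$.*

*A chain is a sequence of transmissions in which each one ends at a port compatible with the starting port of the next, and has the domain of the next as its image. A chain from $a$ to $b$ is a twisted ring if $b$ is compatible with $a$ and the composite map is a permutation of its domain other than the identity.*

**Theorem 4.** *Every admissible contract network of a catalogue has a competitive equilibrium if and only if the catalogue has no twisted ring.*

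Kolmogorov, Thapper, and Živný (2015) characterize the exactness of the basic LP-relaxation for valued constraint problems, where a variable may occur in any number of cost functions. Theorem 4 does so when all unary costs are available and each variable occurs in at most two other cost functions. Graphs on pairs of values were used for problems with all unary costs by Kolmogorov and Živný (2013).

Pairs of terms do not suffice here. Consider a trader who turns the input term $r\in\mathbb Z_3$ into the output term $r+1$, where inputs are compatible only with outputs. This trader forms a twisted ring on three terms, but none on two. We nevertheless begin with pairs, since Lemma 2 handles them.

**Lemma 5.** *Suppose that there is no twisted ring. For a contract network with supply sets $X_n$, let $P$ consist of the points of $\prod_n\operatorname{conv}X_n$ that satisfy all links.*

*(a) Restrict every port to at most two terms, the same at both ends of each link. The resulting face of $P$ is integral.*

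*(b) If adjacent integral vertices $x,y$ of $P$ differ at two unlinked ports $a$ and $b$, there is a chain from $a$ to $b$ that maps $x_a\mapsto x_b$ and $y_a\mapsto y_b$.*

*Proof.* In the situation of (a), drop the ports with one term and describe each other port by one binary variable. Use opposite encodings at the two ends of a link, so that the link becomes a good with demand $1$.

An edge of a restricted polytope $\operatorname{conv}X_n$ comes from a supply set with two elements. Hence each labeled pair gives a transmission. It preserves the binary value for complements and flips it for substitutes. Each link flips the value too. A closed trail with $k$ pairs and $c$ complements flips it $2k-c$ times, so an odd closed trail would be a twisted ring. Lemma 2(a) now gives (a).

For (b), restrict every port to its terms in $x$ and $y$, and let $w$ be the edge vector in the binary encoding. The trail from Lemma 2(b) flips the value $2k-c-1$ times. So it preserves the value exactly if $w_a=w_b$, which is the claim. ∎

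*Proof of Theorem 4.* Restricting ports to subsets of their terms defines a face, so nonempty restrictions of transmissions are transmissions. Given a twisted ring, restrict it to an orbit of length at least two. Take a new copy for each transmission, with costs that make the corresponding supply set optimal at zero prices, and link the copies cyclically. Averaging over one plan for each term gives a relaxed equilibrium. By Lemma 1, a competitive equilibrium would give a fixed point in the orbit. So there is none.

Conversely, suppose that there is no twisted ring. By Lemma 1 it suffices to show that every polytope $P$ as in Lemma 5 is integral. Take a counterexample with the fewest links, and a fractional vertex $z$. Passing to faces, we may assume that $z$ lies in the relative interior of $\Pi=\prod_n\operatorname{conv}X_n$. We discard all terms that $z$ does not use.

For $S\subseteq E$, let $F_S$ consist of the points of $\Pi$ that satisfy the links outside $S$. Then $z$ lies in the relative interior of each $F_S$, so $F_\emptyset=\{z\}$. By minimality, $F_S$ is integral for $S\ne\emptyset$. We abbreviate $F_{\{e\}}$ and $F_{\{e,e'\}}$ to $F_e$ and $F_{ee'}$.

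*Step 1: There is $k\ge3$ such that every $F_e$ is a simplex with $k$ vertices. On these vertices, each linked port takes $k$ different terms, and the ends of $e$ differ by a cyclic permutation of length $k$.*

Let $a,b$ be the ends of $e$. Regard each vertex $x$ of $F_e$ as an arc from the term $x_a$ to the term $x_b$. Since $z$ is a convex combination of these vertices with $z_a=z_b$, there is a directed cycle.

The average of any directed cycle satisfies $e$ and hence equals $z$. So there is no loop, and every directed cycle passes through all terms of $a$. Fix one such cycle, of length $k_e$. Any further arc would close a shorter cycle, or it would be parallel to an arc of the cycle and give a different average. Thus $F_e$ has exactly $k_e$ vertices. They are affinely independent because their terms at $a$ differ, and $z$ is their average.

All nonzero entries of $z$ are therefore at least $1/k_e$, while those at a link $e'$ equal $1/k_{e'}$. Hence $k_{e'}\le k_e$, and by symmetry all $k_e$ equal one number $k$. Each linked port then takes $k$ different terms on the $k$ vertices of $F_e$. Lemma 5(a) excludes $k=2$.

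*Step 2: Let $e\ne e'$ be links, and let $a,b$ be the ends of $e$. On the vertices of $F_{ee'}$, the term of each linked port is a bijective function of the term of $a$ alone or of $b$ alone.*

Identify the terms of $e$ with $\mathbb Z_k$ so that the pairs $(x_a,x_b)$ at the vertices of $F_e$ form the shift $\sigma=\{(r,r+1)\}$. Let $\rho$ be the corresponding relation for $F_{ee'}$. It contains $\sigma$. It also contains the identity, because $F_{e'}\subseteq F_{ee'}$. We claim that $\rho=\mathbb Z_k^2$.

Call a relation $\kappa\subseteq\mathbb Z_k^2$ *realizable* if, whenever $(u,s),(r,w)\in\kappa$ and $(u,w)\notin\kappa$, there is a chain from $a$ to $b$ that maps $u\mapsto s$ and $r\mapsto w$.

The relation $\rho$ is realizable. Indeed, restrict $F_{ee'}$ to the terms $u,r$ at $a$ and $s,w$ at $b$. On this face, the $u$-entry of $x_a$ is at most the $s$-entry of $x_b$. The vertices of the face where equality holds have $(x_a,x_b)=(u,s)$ or $(r,w)$, and both kinds occur. Some edge joins the two kinds, and Lemma 5(b) gives the chain. The same argument in $F_e$ shows that $\sigma$ is realizable.

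Products of realizable relations, composed from left to right, are realizable. To see this, let $(u,s),(r,w)\in\kappa_1\kappa_2$ have intermediate terms $m,m'$, and let $(u,w)\notin\kappa_1\kappa_2$. Then $(u,m')\notin\kappa_1$ and $(m,w)\notin\kappa_2$. So there are chains that map $(u,r)$ to $(m,m')$ and $(m,m')$ to $(s,w)$. They can be concatenated because $b$ is compatible with $a$.

Suppose that $\rho\neq\mathbb Z_k^2$. Consider the products of $\rho$ and $\sigma$ that have at least one factor $\rho$ and differ from $\mathbb Z_k^2$, and let $\kappa$ be one of maximal cardinality. After multiplying by a power of $\sigma$, we may assume that $(u,u)\notin\kappa$ for some $u$.

We have $\kappa\supseteq\sigma^\ell\cup\sigma^{\ell+1}$ for some $\ell$, and hence $\kappa\kappa\supseteq\kappa\sigma^\ell\cup\kappa\sigma^{\ell+1}$. The row of $u$ in $\kappa$ is a nonempty proper subset of $\mathbb Z_k$, so it is not invariant under the shift. Therefore $|\kappa\kappa|>|\kappa|$, and maximality gives $\kappa\kappa=\mathbb Z_k^2$. Thus $(u,r),(r,u)\in\kappa$ for some $r$. Realizability yields a chain that exchanges $u$ and $r$, which is a twisted ring. This proves the claim.

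The links $e,e'$ impose at most $2(k-1)$ independent equations and reduce $F_{ee'}$ to the relative interior point $z$. So $\dim F_{ee'}\le2(k-1)$. By the claim, $x\mapsto(x_a,x_b)$ is then an affine bijection from $F_{ee'}$ onto a product of two simplices.

At the vertex with terms $(r,s)$, the unit vector of any other port consequently has the form $g(r)+h(s)$. If $g(r)\ne g(r')$, this difference of two unit vectors determines both of them, and so $h$ is constant. Thus the port depends on $r$ alone or on $s$ alone. For a linked port, the dependence is bijective by Step 1.

*Step 3: The network contains a twisted ring.*

On the direction space of $\Pi$, consider the linear map that records the difference between the two ends of every link. It is injective because $F_\emptyset=\{z\}$. Each link contributes a space of dimension $k-1$, and the direction space of $F_e$ is mapped onto the space belonging to $e$. Hence the simplices $F_e$ together span the affine hull of $\Pi$.

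Fix a link $e_0$ with ends $a,b$. Rename the terms of each linked port after the vertices of $F_{e_0}$, so that all linked ports agree on $F_{e_0}$. The other links still say that their ends agree, while $e_0$ now says $x_b=\tau x_a$ for a cyclic permutation $\tau$ of length $k$.

Let $e\ne e_0$. By Step 2 and the renaming, each linked port $c$ agrees with $a$ or with $b$ on $F_{e_0e}$. On $F_e$ it agrees with exactly one of them, since $x_b=\tau x_a$ there. Put
$$S_c=\{e\ne e_0:\ x_c=x_b\text{ on }F_e\}.$$
Then $S_a=\emptyset$ and $S_b=E\setminus\{e_0\}$. The sets of the two ends of a link $e\ne e_0$ differ exactly in $e$.

The sets $S_c$ are nested. Otherwise there are $e\in S_{c'}\setminus S_c$ and $e'\in S_c\setminus S_{c'}$. The ports $(a,c,c')$ then take the terms $(r,r,\tau r)$ on $F_e$ and $(r,\tau r,r)$ on $F_{e'}$, where $r$ ranges over all terms. By Step 2, two of the three ports are related by one fixed permutation throughout $F_{ee'}$. This forces $\tau=\mathrm{id}$ or $\tau=\tau^{-1}$, which is impossible for $k\ge3$.

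We can therefore order the other links as $e_1,\dots,e_m$ so that $e_r$ has ends $b_r$ and $a_r$ with
$$S_{b_r}=\{e_1,\dots,e_{r-1}\}\quad\text{and}\quad S_{a_r}=\{e_1,\dots,e_r\}.$$
Put $a_0=a$ and $b_{m+1}=b$. For $r=0,\dots,m$, the ports $a_r$ and $b_{r+1}$ have the same set. So they agree on every $F_e$, and hence on $\Pi$.

Nonconstant ports that agree on a product belong to the same participant. Thus each pair $a_r,b_{r+1}$ forms a transmission. Together these transmissions form a closed chain with composite $\tau^{-1}\neq\mathrm{id}$, which is a twisted ring. This contradiction completes the proof. ∎

## 5. CONCLUSION

For integrally convex participants with bounded integral trades, linear prices for a feasible demand can fail to exist only if some closed trail contains an odd number of complementarities. This condition is exact for patterns of substitutes and complements, and its version for rings is exact for catalogues of technologies. In bilateral trading networks it leaves four maximal classes: substitution, complementarity, distribution and assembly. For bilateral contracts with package prices, twisted rings take the place of odd ones. We have not treated unbounded technologies or divisible goods with fractional demands.
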